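\documentclass[runningheads]{llncs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb}

\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\av}{\mathit{av}}
\newcommand{\KL}{\mathit{KL}}
\newcommand{\win}{\mathit{win}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Exact likelihood-based change point detection in amortized constant time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact change point detection in amortized constant time}
\institute{}
\maketitle

\begin{abstract}
A standard way to monitor a binary stream is to look, after every entry, for
the split that maximizes the likelihood ratio between a model with two
Bernoulli segments and a model with one. Tatti showed that this maximum can be
approximated within a factor of $1-\epsilon$ in $\bigO{\epsilon^{-1}\log^2 n}$
time per entry, where $n$ is the length of the stream. The known exact methods
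are fast on random data, but their bound for arbitrary data is $\bigO{n^{2/3}}$.
We show that the \emph{exact} maximum can be maintained in amortized $\bigO{1}$
time on every stream, using $\bigO{n^{2/3+\delta}}$ space for any fixed
$\delta>0$. The algorithm has three ingredients. For a fixed set of candidate
splits, we reduce the search to locating a point among diverging rays. We then
group the candidates by age into $\bigO{\log\log n}$ such sets. Lastly, we prove
that on average only few sets can compete for the optimum. We also answer
Tatti's question about space: a $(1-\epsilon)$ approximation can be maintained
in $\bigO{\epsilon^{-3}\log^{3/2}n}$ space, in amortized time that depends on
neither $n$ nor $\epsilon$.
\end{abstract}

\section{Introduction}

Binary streams arise whenever we record the successes and failures of a system,
such as the mistakes of a deployed model or the rewards of a bandit arm. We
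often need to know quickly if the success rate has moved. A test for such a
change is run after every entry, so its cost limits how fast a stream we can
follow.

This paper is about the generalized likelihood ratio test. Given $n$ entries,
the test cuts them into a prefix and a suffix, fits a Bernoulli variable to
each, and measures the gain in log-likelihood over a single Bernoulli variable.
The statistic is the largest gain over all splits. Trying every split takes
linear time. It is enough to try the $\bigO{n^{2/3}}$ vertices of a certain
convex hull, and the current exact methods rely on this
fact~\cite{tatti19,romano23,ward24,romano26}. The main result of
Tatti~\cite{tatti19} is a $(1-\epsilon)$ approximation in
$\bigO{\epsilon^{-1}\log^2 n}$ time and $\bigO{n^{2/3}}$ space. Ward et
al.~\cite{ward24} compare the exact statistic with a threshold at a cost that is
constant on average in experiments, but this is not a guarantee.

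Our main result removes both the approximation and the logarithmic factors. We
give a deterministic algorithm that reports an optimal split after every entry,
and spends $\bigO{n}$ time in total on the first $n$ entries of any stream
(Theorem~\ref{thm:exact}). This is optimal, as the entries have to be read. The
algorithm needs $\bigO{n^{2/3+\delta}}$ space. Our second result is that a
$(1-\epsilon)$ approximation needs only polylogarithmic space, with the same
running time (Theorem~\ref{thm:space}). Reducing the space while keeping the
guarantee was left open in~\cite{tatti19}.

The idea is to regard the score of a split as a function of the \emph{future}
counts of 1s and 0s. The plane of counts is then divided into regions according
to which split is the best. These regions are ordered, and each is a union of
rays. This lets us preprocess a fixed set of splits so that the best one is
found in constant time. Since hull vertices are sparse, we can afford to rebuild
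such structures often, and $\bigO{\log\log n}$ of them cover the stream. To
avoid querying them all, we show that a stream cannot keep a recent split tied
for long with two much older ones.

Section~\ref{sec:prel} states the problem, and Section~\ref{sec:compare}
establishes the geometry of the regions. Section~\ref{sec:fixed} handles a fixed
set of splits. The exact algorithm is described in Section~\ref{sec:stream} and
analyzed in Section~\ref{sec:analysis}, and the small-space algorithm follows in
Section~\ref{sec:space}. Earlier work is discussed in Section~\ref{sec:related},
and open questions in Section~\ref{sec:conclusions}.

\section{Preliminaries and problem definition}\label{sec:prel}

A \emph{point} is a pair $X=(a,b)$ of non-negative reals, which we read as
counts of 1s and 0s. We write $|X|=a+b$ and $\av(X)=a/|X|$, and define
\[
  \ell(X;p)=a\log p+b\log(1-p),\qquad \ell(X)=\max_{0\le p\le1}\ell(X;p).
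\]
Logarithms are natural and $0\log0=0$. We have
$\ell(X;p)=\ell(X)-|X|\,\KL(\av(X),p)$, where
$\KL(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. We will use the standard
bounds
\begin{equation}\label{eq:kl}
  2(x-y)^2\le \KL(x,y)\le\frac{(x-y)^2}{y(1-y)},\qquad
  \KL(x,y)\ge x\log\frac xy-x+y.
\end{equation}

Let $s_1,s_2,\ldots$ be a binary stream, and let $P_t=(a_t,b_t)$ count the 1s
and 0s among its first $t$ entries. The \emph{split} $t\ge1$ cuts the stream
after $s_t$. Its \emph{score} at a point $Q$ is
\[
  h_t(Q)=\ell(P_t)+\ell(Q-P_t)-\ell(Q).
\]
Throughout the paper, a split $t$ is evaluated only at points $Q$ for which
$Q-P_t$ is non-negative and non-zero. With $y=|Q|-t$, $p_1=\av(P_t)$,
$p_2=\av(Q-P_t)$ and $q=\av(Q)$, we have
\begin{equation}\label{eq:score}
  h_t(Q)=t\,\KL(p_1,q)+y\,\KL(p_2,q),\qquad t(q-p_1)=y(p_2-q).
\end{equation}

\begin{problem}[\textsc{Change}]
After each entry $s_n$, $n\ge2$, find a split $t<n$ that maximizes $h_t(P_n)$.
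\end{problem}

We denote the maximum by $\OPT$. A detector compares $\OPT$ with a threshold and
restarts after an alarm. Our bounds hold for every prefix of the stream, so they
are unaffected by the threshold and by restarts.

As in~\cite{tatti19}, evaluating and comparing log-likelihoods takes constant
time. More precisely, we charge unit cost for table lookups, for arithmetic on
$\bigO{\log n}$-bit integers, and for arithmetic, logarithms, square roots and
comparisons of reals. Space is the number of stored values. The exact algorithm
uses reals only to compare sums of log-likelihoods at rational points.

We will need the fact that the optimum is never tiny.

\begin{proposition}\label{prop:floor}
If both symbols occur in $s_1,\ldots,s_n$, then $\OPT\ge1/8$.
\end{proposition}

\begin{proof}
By symmetry, let the stream begin with $r\ge1$ zeros and a one. Let
$q=\av(P_n)$. Then $h_r(P_n)\ge r\,\KL(0,q)\ge rq$. If $rq<1/8$, then $r+1<n$ and
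$(r+1)q<1/4$, and Eq.~\ref{eq:kl} gives
$h_{r+1}(P_n)\ge(r+1)\KL(\frac1{r+1},q)\ge\log4-1>1/8$.\qed
\end{proof}

\section{Comparing splits}\label{sec:compare}

Following~\cite{tatti19}, we look only for an increase in the proportion of 1s.
Decreases are found by a second copy of the algorithm, run on the complemented
stream. For $t\ge1$, define
\[
  g_t(Q)=\max_{p_1\le p_2}\ \ell(P_t;p_1)+\ell(Q-P_t;p_2).
\]
If $\av(P_t)\le\av(Q-P_t)$, then $g_t(Q)=\ell(Q)+h_t(Q)$. Otherwise concavity
forces $p_1=p_2$, and $g_t(Q)=\ell(Q)$. In both cases the optimal $p_2$ is
\[
  \pi_t(Q)=\max\{\av(Q-P_t),\av(Q)\}.
\]
To suppress small scores we add a dummy split $0$, with $g_0(Q)=\ell(Q)+1/10$
and $\pi_0(Q)=\av(Q)$.

\begin{definition}
The \emph{winner} of a set of splits $A$ at a point $Q$, written $\win(A,Q)$, is
the smallest $t\in A\cup\{0\}$ that maximizes $g_t(Q)$.
\end{definition}

A non-zero winner has $h_t(Q)>1/10$ and $\pi_t(Q)=\av(Q-P_t)$. By
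Proposition~\ref{prop:floor}, once both symbols have occurred, we solve
\textsc{Change} by maximizing $g_t(P_n)$ over $0\le t<n$ in both copies and
keeping the larger value.

The \emph{borders} at time $n$ are the indices of the vertices, endpoints
included, of the lower convex hull of $\{(t,a_t)\mid 0\le t\le n\}$. The next
facts are known~\cite{calders08,tatti13,tatti19}; a short proof is in the
Appendix.

\begin{proposition}\label{prop:border}
(a) If $\max_{0<t<n}g_t(P_n)>\ell(P_n)$, then a border attains the maximum.
(b) A border $t$ at time $n$ is a border at all times from $t$ to $n$.
(c) There are $\bigO{m^{2/3}}$ borders among the last $m$ indices.
(d) The borders and their points $P_t$ can be kept in a stack in amortized
constant time.
\end{proposition}

We now prove the two properties on which the algorithm rests. The first says
that a winner keeps winning if the stream continues at the rate that it
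predicts. The \emph{ray} of $t$ from $Q$ consists of $Q$ and the points $Q+D$
with $\av(D)=\pi_t(Q)$.

\begin{proposition}\label{prop:ray}
For every $t\ge0$ and all points $Q$ and $D$,
\begin{equation}\label{eq:step}
  \ell(D;\pi_t(Q))\le g_t(Q+D)-g_t(Q)\le\ell(D;\pi_t(Q+D)).
\end{equation}
If $t=\win(A,Q)$, then $t$ is the winner of $A$ on its whole ray from $Q$.
\end{proposition}

\begin{proof}
For the first inequality, use at $Q+D$ the parameters that are optimal at $Q$.
For the second, do the opposite. If $\av(D)=\pi_t(Q)$, then Eq.~\ref{eq:step}
gives $g_t(Q+D)-g_t(Q)\ge\ell(D)\ge g_r(Q+D)-g_r(Q)$ for every $r$. So none of
the differences $g_t-g_r$ decreases.\qed
\end{proof}

The second property says that 1s favor later splits and 0s favor earlier ones.
Write $(a,b)\preceq(a',b')$ if $a\le a'$ and $b\ge b'$.

\begin{proposition}\label{prop:mono}
If $Q\preceq Q'$, then $\win(A,Q)\le\win(A,Q')$.
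\end{proposition}

\begin{proof}
It suffices to show that $r<t$ and $g_t(Q)>g_r(Q)$ imply $g_t(Q')>g_r(Q')$.
Since $g_t(Q)>\ell(Q)$, the optimal parameters of $t$ at $Q$ are $p_1=\av(P_t)$
and $p_2=\av(Q-P_t)$, and $p_1<p_2$. If $r\ge1$, let $X=P_t-P_r$. Using the same
parameters for $r$ shows that $\ell(X;p_1)>\ell(X;p_2)$. As $\ell(X;\cdot)$
increases on $[0,\av(X)]$, we get $\av(X)<p_2$.

Let $Z$ be on the segment from $Q$ to $Q'$. Then $\av(Z-P_t)\ge p_2$. Adding
$P_t$ or $X$ to $Z-P_t$ therefore lowers its average, so $\pi_r(Z)\le\pi_t(Z)$.
Write $Q'-Q=(\alpha,-\beta)$ with $\alpha,\beta\ge0$. Along the segment, $g_t$
is continuous and piecewise smooth, with derivative
$\alpha\log\pi_t(Z)-\beta\log(1-\pi_t(Z))$, and likewise for $g_r$. This
expression is non-decreasing in $\pi$, so $g_t-g_r$ does not decrease.\qed
\end{proof}

Proposition~\ref{prop:mono} lets us use a familiar stack algorithm for upper
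envelopes~\cite{galil89}. Suppose that we have a \emph{chain}, that is, a finite
set of points totally ordered by $\preceq$, and $k$ groups of splits lying in
disjoint intervals. Each group contains the overall winner on a contiguous,
possibly empty, part of the chain. To find these parts, give the whole chain to
the dummy and add the groups from earliest to latest. A new group takes over a
suffix of the chain. So we pop the parts whose first point it takes, and search
the last remaining part for the start of the suffix. In total we need
$\bigO{k}$ comparisons of two groups, and at most $k$ searches for the first
point where one group beats another. We call this procedure \textsc{Sweep}.

\section{Finding optimal split for fixed candidates}\label{sec:fixed}

Our goal in this section is to preprocess a set of splits so that its winner at
any future point is found in constant time. We will represent each split by one
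of its rays, so we start by showing how to search among rays. The method is a
variant of the slab search of Chan and P\u{a}tra\c{s}cu~\cite{chan09}. Fix
$\delta>0$, and for an integer $m\ge2$ let $B=\lceil m^{\delta/4}\rceil$.

\begin{proposition}\label{prop:locate}
Let $x_1,\ldots,x_k$ be affine functions with $x_1(u)<\cdots<x_k(u)$ for all
real $u\ge0$. Assume that each has intercept in $[0,m]$ and slope in $[0,1]$,
and that these two numbers have a common denominator of at most $m^2$. After
$\bigO{kB^3}$ preprocessing, given integers $0\le u,x\le m$, we can find the
last $r$ with $x_r(u)\le x$, if there is one, in constant time.
\end{proposition}

\begin{proof}
Obtain $v$ from $u$ by zeroing all but the two leading digits in base $B$. Since
$u$ has $\bigO{1}$ digits, there are $\bigO{B^2}$ possible values of $v$, and
$v\le u\le(1+1/B)v$. For $i<r$, the gap $x_r-x_i$ is positive on $[0,\infty)$,
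so its coefficients are non-negative. Hence
\begin{equation}\label{eq:gap}
  x_r(v)-x_i(v)\le x_r(u)-x_i(u)\le(1+1/B)(x_r(v)-x_i(v)).
\end{equation}

We build a tree for each $v$. The root holds all the functions. A node holding
$x_i,\ldots,x_j$ with $i<j$ sets $H=(x_j(v)-x_i(v))/B$ and puts $x_r$ in cell
$\lfloor(x_r(v)-x_i(v))/H\rfloor\in\{0,\ldots,B\}$. The non-empty cells are its
children, and every cell points to the last non-empty cell at or before it. The
spread of the values at $v$ starts from at most $2m$ and shrinks by a factor of
$B$ in each step, while distinct values differ by at least $m^{-4}$. So the tree
has constant depth and is built in $\bigO{kB}$ time.

Suppose that the answer lies in this node, and let
$z=\lfloor(x-x_i(u))/H\rfloor$. By Eq.~\ref{eq:gap}, a function $x_r$ in cell $c$
has $cH\le x_r(u)-x_i(u)<(c+2)H$. Thus $x_r(u)>x$ if $c>z$, and $x_r(u)<x$ if
$c\le z-2$. The answer is then in cell $z$, in cell $z-1$, or in the last
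non-empty cell before these. Testing the first function of each tells us where
to descend.\qed
\end{proof}

For an interval of time $I=(n_0,n_0+w]$, let
\[
  \Delta(I)=\{P_{n_0}+D\mid D\text{ is a point},\ |D|\le w\}.
\]
This triangle is known at time $n_0$, and it contains $P_n$ for all $n\in I$.

The obstacle to using rays is that a split may start winning in the middle of
the triangle, at a point defined by transcendental equations. We never compute
this point. Instead we narrow down its time in a constant number of rounds,
using only rational points.

\begin{proposition}\label{prop:fixed}
Let $I=(n_0,n_0+w]$, and let $A$ be a sorted set of $k\ge1$ splits $t$, given
with their points $P_t$, such that $n_0+w-m\le t<n_0$. In $\bigO{km^\delta}$ time
and space we can build a structure that returns $\win(A,Q)$ in constant time for
any integer point $Q\in\Delta(I)$.
\end{proposition}

\begin{proof}
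We say that $P_{n_0}+(x,u-x)$, with $0\le x\le u$, lies on \emph{row} $u$ at
\emph{position} $x$. A point on an integer row is a \emph{sample} if its
position is a fraction with denominator at most $m$. If $t\ne0$ wins at an
integer point $Q\in\Delta(I)$, then $\pi_t(Q)$ has denominator $|Q|-t\le m$. So
its ray from $Q$ meets every later integer row in a sample.

The samples of a row $u\le w+1$ form a chain, which we can search in
$\bigO{\log^2m}$ time without listing it (see also~\cite{kwek03}). Namely, we
find the integer part of the position by binary search and then descend the
Stern--Brocot tree. The descent changes direction $\bigO{\log m}$ times, and each
straight stretch is a binary search. Thus \textsc{Sweep} handles $k'$ single
splits on a row in $\bigO{k'\log^2m}$ time.

\emph{Construction.} We build a tree whose nodes have an interval of rows and a
set of splits. The root has $[0,w+1)$ and $A$. A node with one row or no splits
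is a leaf. Any other node, with set $A'$, cuts its rows evenly into at most $B$
intervals $[u_0,u_1),\ldots,[u_{c-1},u_c)$, one for each child. It runs
\textsc{Sweep} for $A'$ on the rows $u_0,\ldots,u_c$. For $t\in A'$, let $i(t)$
be the first $i$ such that $t$ is the winner of $A'$ at a sample of row $u_i$,
and take the ray of $t$ from one such sample. If there is no such $i$, we drop
$t$. The child $[u_i,u_{i+1})$ \emph{stores} the rays of the splits with
$i(t)\le i$, and its own set consists of the splits with $i(t)=i+1$.

By Propositions~\ref{prop:ray} and~\ref{prop:mono}, the stored rays meet every
real row $u\ge u_i$ at distinct positions, in the order of their splits. If the
ray of $t$ starts at a sample $Z$ whose position has denominator $d$, then its
slope and its positions on integer rows have the denominator $d(|Z|-t)\le m^2$.
We can therefore apply Proposition~\ref{prop:locate} to the stored rays,
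counting rows from $u_i$.

The tree has constant depth, and the sets at any one depth are disjoint. So the
total cost is $\bigO{kB(\log^2m+B^3)}=\bigO{km^\delta}$.

\emph{Query.} Given $Q$ on row $u$, we visit the nodes whose intervals contain
$u$. In each, we collect the split of the last stored ray at or before $Q$ and
the split of the first stored ray after $Q$, when these exist. We return the
winner of the $\bigO{1}$ collected splits.

Let $t=\win(A,Q)\ne0$. We must show that $t$ is collected. Suppose that $t$ is in
the set $A'$ of a visited inner node, as it is at the root, and let
$u\in[u_i,u_{i+1})$. Since $t=\win(A',Q)$ and its ray from $Q$ meets row
$u_{i+1}$ in a sample, we have $i(t)\le i+1$. If $u=u_i$, in particular if the
child has only one row, then $i(t)\le i$. So either the child stores a ray of
$t$, or it is an inner node with $t$ in its set. Eventually a visited node stores
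a ray of $t$. There, by Proposition~\ref{prop:mono}, the rays of smaller splits
pass before $Q$ and the rays of larger splits pass after $Q$. Hence $t$ is
collected.\qed
\end{proof}

\section{Maintaining candidates over a stream}\label{sec:stream}

We now group the borders by age, and rebuild the structure of each group at
regular times.

A \emph{window} is an interval $I=(n_0,n_0+w]$ whose length $|I|=w$ is a power
of two that divides $n_0$. Its \emph{parent} is the window of length $2w$ that
contains it. Its \emph{corners} are $I^-=P_{n_0}+(0,w)$ and $I^+=P_{n_0}+(w,0)$.
Every $Q\in\Delta(I)$ satisfies $I^-\preceq Q\preceq I^+$, and $I\subseteq J$
implies $\Delta(I)\subseteq\Delta(J)$. We keep $P_{n_0}$ for each window that
contains the current time.

Let $e_0=4$, $e_{j+1}=\lfloor5e_j/4\rfloor$ and $T_j=2^{e_j}$. Since
$e_{j+1}\ge8e_j/7$ and $(8/7)^{11}>4$,
\begin{equation}\label{eq:growth}
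  2T_j\le T_{j+1}\le T_j^{5/4}\qquad\text{and}\qquad T_{j+11}\ge T_j^4.
\end{equation}

\begin{definition}
During a window $(n_0,n_0+T_j]$, let $\tau_j=n_0-T_j$. \emph{Level} $j$ is the
set $A_j$ of positive borders at time $n_0$ that lie in $(\tau_{j+1},\tau_j]$.
\end{definition}

Larger levels hold older splits. The set $A_j$ is fixed during a window $J$ of
length $T_j$, and
\begin{equation}\label{eq:age}
  T_j\le|Q|-t<2T_{j+1}\qquad\text{for }t\in A_j,\ Q\in\Delta(J).
\end{equation}
At the start of $J$ we read $A_j$ from the top of the stack and apply
Proposition~\ref{prop:fixed} with $m=2T_{j+1}$. We may assume $\delta\le1/15$.
By Proposition~\ref{prop:border}(c) the cost is then
$\bigO{m^{2/3+\delta}}=\bigO{T_j^{11/12}}$. Level $j$ is empty until time $2T_j$,
so the first $n$ entries cost $\sum_j(n/T_j)\,\bigO{T_j^{11/12}}=\bigO{n}$.

Querying every level, and the few splits after $\tau_0$, already solves
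\textsc{Change} in amortized $\bigO{\log\log n}$ time. To do better, we rule out
levels for a whole window at once by looking at its corners.

We divide the levels into 11 \emph{classes} by their residue modulo 11. In the
next definition and proposition all levels come from one class. Let $U_j$ be the
union of the sets $A_i$ of this class with $i\ge j$.

\begin{definition}
Let $I$ be a window, and consider only the levels with $T_j\ge|I|$. Level $j$
\emph{leads} at $Q\in\Delta(I)$ if $\win(U_j,Q)\in A_j$. It is \emph{open} in $I$
if it leads at $I^+$ but not at $I^-$. The \emph{list} $L(I)$ consists of the
levels $j$ such that $j$ leads at $I^+$ and no smaller level leads at $I^-$.
\end{definition}

By Proposition~\ref{prop:mono}, a level that leads at $Q$ also leads at every
$Q'\succeq Q$. Note that all listed levels, except possibly the largest, are
open. A window starting at $0$ has an empty list.

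\begin{proposition}\label{prop:list}
Let $I$ be a window and $Q\in\Delta(I)$.
\begin{enumerate}
\item[(a)] If $J\supseteq I$ is a window, $j\in L(I)$ and $T_j\ge|J|$, then
$j\in L(J)$.
\item[(b)] If $j\in L(I)$, or if $j$ is the smallest level with $T_j\ge|I|$, then
$\win(U_j,Q)$ is $0$ or belongs to a level in $L(I)$.
\item[(c)] If $J$ is the parent of $I$, then $L(I)$ can be computed from $L(J)$ in
$\bigO{1+|L(J)|}$ time, at any moment during $I$.
\end{enumerate}
\end{proposition}

\begin{proof}
Claim (a) holds because $J^-\preceq I^-$ and $I^+\preceq J^+$.

For (b), let the winner be in $A_i$. Then $i$ leads at $Q$, and hence at $I^+$.
No level in $[j,i)$ leads at $Q$, so none of them leads at $I^-$. No level below
$j$ leads at $I^-$, by the choice of $j$. Thus $i\in L(I)$.

For (c), take the levels of $L(J)$, and the level with $T_j=|I|$ if there is one.
By (a) they include $L(I)$. Query each at $I^-$ and $I^+$. By (b) applied to $J$,
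running maxima from the largest level downwards give $\win(U_j,I^\pm)$ for each
of them, so we know which of them lead. This determines $L(I)$, because the
smallest level that leads at $I^-$, if any, is itself in $L(I)$.\qed
\end{proof}

Our analysis will bound the lists only for windows that contain both symbols. We
therefore treat runs of equal symbols in bulk: we assume that the current symbol
repeats until the end of a window, prepare the answers with \textsc{Sweep}, and
start over when the assumption fails or the window ends.

For a window $I=(n_0,n_0+w]$, let $j$ be the smallest level of any class with
$T_j\ge w$, and let $Y(I)$ be the set of positive borders at time $n_0$ that
exceed $\tau_j$. Since $n_0-\tau_j<2T_j\le32w^{5/4}$, we have
$|Y(I)|=\bigO{w^{5/6}}$. The resulting procedure, \textsc{Track}, is shown in
Algorithm~\ref{alg:track}. As long as all entries are equal, every split has
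score $0$, and we only maintain the levels and the stack.

\begin{algorithm}[t]
\caption{\textsc{Track}$(s_n)$, returns a split $0\le t<n$ maximizing
$g_t(P_n)$. The window $I$ and the result of \textsc{Sweep} are kept between
calls.}
\label{alg:track}
$n_0\leftarrow n-1$\;
rebuild each level $j$ such that $T_j$ divides $n_0$ and $n_0\ge2T_j$\;
\If{$s_n\ne s_{n-1}$ or $n\notin I$}{
  $I\leftarrow$ the longest window of the form $(n_0,n_0+w]$\;
  in each class, compute the missing lists of $I$ and its ancestors, top down\;
  run \textsc{Sweep} on the chain $\{P_{n_0}+u(s_n,1-s_n)\mid u=1,\ldots,w\}$,
  with one group for each level listed for $I$ and one for each split in $Y(I)$\;
}
add $n$ to the border stack\;
\Return the winner at $P_n$ of the group to which \textsc{Sweep} gave $P_n$\;
\end{algorithm}

\begin{proposition}\label{prop:correct}
\textsc{Track} returns a split maximizing $g_t(P_n)$ over $0\le t<n$.
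\end{proposition}

\begin{proof}
Let $I=(n_0,n_0+w]$ be the window in use. The entries $s_{n_0+1},\ldots,s_n$ are
equal, so $P_n$ is on the chain. \textsc{Sweep} includes the dummy, so assume that
the dummy is not optimal. Then some border $0<t<n$ is optimal. No border lies
strictly inside a run, so $t\le n_0$. By Proposition~\ref{prop:border}(b), either
$t\in Y(I)$, or $t\in A_i$ for a level with $T_i\ge w$. In the latter case,
Proposition~\ref{prop:list}(b) shows that a listed level contains a split that is
at least as good.\qed
\end{proof}

\section{Bounding the number of listed levels}\label{sec:analysis}

It remains to show that the lists are short on average. Fix a class and a time
$n$. We call a window \emph{mixed} if it contains both symbols among
$s_1,\ldots,s_n$.

The key fact is that two levels are seldom open together. To keep the older
level open, the stream must produce 1s at nearly its overall rate. A competitive
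split of the younger level predicts a noticeably higher rate, so it soon falls
behind.

\begin{proposition}\label{prop:open}
Let $i<j$ be levels of the same class, let $J$ be a window of length $T=T_i$, and
let $w\le\sqrt T$. There are $\bigO{T^{7/8}}$ mixed windows $I\subseteq J$ of
length $w$ in which both $i$ and $j$ are open.
\end{proposition}

\begin{proof}
Let $I_1=(n_1,n_1+w]$ and $I_2=(n_2,n_2+w]$ be the first and the last such
window. We may assume that $u=n_2-n_1$ is positive. Note that $u\le T$. Write
\[
  D=I_2^+-I_1^-=(\alpha,u-\alpha),\qquad\text{where }\alpha=a_{n_2}-a_{n_1}+w.
\]
Let $m=2T^{5/4}$, and call the splits in $U_{i+11}\cup\{0\}$ \emph{old}. Let
$Q\in\Delta(J)$. By Eqs.~\ref{eq:growth} and~\ref{eq:age}, a non-zero old split
$r$ has $|Q|-r\ge T^4$. Such a split exists because $j$ leads somewhere, so
$|Q|\ge T^4$. It follows that $|Q|-t\le m\le t$ for every $t\in A_i$. It also
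follows that $\av(Q)=q+\bigO{T^{-3}}$, where $q=\av(I_1^+)$.

Let $p_{\min}=\av(I_1^-)$, and let $p_{\max}$ be the largest $\pi_r(I_1^+)$ over
old splits $r$. Every old $r$ satisfies
$p_{\min}\le\pi_r(I_1^-)\le\pi_r(I_1^+)\le p_{\max}$.

\emph{Step 1: level $j$ confines the stream.} The winners of $U_j$ at $I_1^+$ and
at $I_1^-$ are old. Follow their rays for $u$ steps, which brings us to points
with $|Q|=n_2+w$. Such points are totally ordered by $\preceq$. By
Proposition~\ref{prop:ray}, level $j$ leads at the end of the ray from $I_1^+$.
It does not lead at $I_2^-$, so $a_{n_2}<a_{n_1}+w+up_{\max}$. Similarly, $j$
leads at $I_2^+$ but not at the end of the ray from $I_1^-$, so
$a_{n_2}+w>a_{n_1}+up_{\min}$. Together,
\begin{equation}\label{eq:rate}
  up_{\min}<\alpha<up_{\max}+2w.
\end{equation}

\emph{Step 2: $p_{\max}$ is close to $q$.} Let $t=\win(U_i,I_1^+)\in A_i$. Its
score is positive, so $0<q<1$. Consider Eq.~\ref{eq:score} at $I_1^+$, where
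$p_1\le q\le p_2$. We have $y\,\KL(p_2,q)\le m\,\KL(1,q)=m\log(1/q)$, and by
Eq.~\ref{eq:kl},
\[
  t\,\KL(p_1,q)\le\frac{t(q-p_1)}{1-q}=\frac{y(p_2-q)}{1-q}\le m.
\]
So $h_t(I_1^+)\le m\log(e/q)$. Every old $r$ satisfies
\[
  T^4\,\KL(\pi_r(I_1^+),q)\le g_r(I_1^+)-\ell(I_1^+)\le h_t(I_1^+),
\]
where the first inequality is trivial if $\pi_r(I_1^+)=q$ and follows from
Eq.~\ref{eq:score} otherwise. Therefore
\begin{equation}\label{eq:pmax}
  \KL(p_{\max},q)\le2T^{-11/4}\log(e/q).
\end{equation}

\emph{Step 3: one symbol is rare.} Every window that we count, except $I_2$,
contributes a 0 and a 1 to the interval $(n_1,n_2]$. This interval has $\alpha-w$
ones and $u-\alpha+w$ zeros.

If $q\ge1-T^{-1/4}$, then by Eq.~\ref{eq:rate} there are at most
$u(1-p_{\min})+w=\bigO{T^{3/4}}$ zeros, and we are done.

Let $q\le T^{-1/4}$. If $p_{\max}\ge e^{3/2}\sqrt q$, then Eq.~\ref{eq:kl} gives
\[
  \KL(p_{\max},q)\ge p_{\max}\log\frac{p_{\max}}{eq}\ge\frac{p_{\max}}2\log\frac eq,
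\]
and so $p_{\max}\le4T^{-11/4}$ by Eq.~\ref{eq:pmax}. Either way,
$p_{\max}=\bigO{T^{-1/8}}$. By Eq.~\ref{eq:rate} there are $\bigO{T^{7/8}}$ ones,
and we are done.

\emph{Step 4: neither symbol is rare.} Let $T^{-1/4}<q<1-T^{-1/4}$. We count at
most $u/w+1$ windows, so it suffices to refute $u/w\ge CT^{7/8}$ for a large
absolute constant $C$. The constants hidden below do not depend on $C$. Define
\begin{gather*}
  r=\win(U_i,I_1^-),\qquad t'=\win(U_i,I_2^+),\\
  p=\pi_r(I_1^-),\qquad p'=\pi_{t'}(I_2^+),\qquad q'=\av(I_2^+),\qquad d=\alpha/u.
\end{gather*}
Since $i$ is open in both windows, $r$ is old and $t'\in A_i$. Eqs.~\ref{eq:kl}
and~\ref{eq:pmax} give $p_{\max}-q=\bigO{1/T}$. Using Eq.~\ref{eq:rate} and
$1/T\le w/u$, we see that $d$, $p$ and $q'$ are all within
$\bigO{w/u}=\bigO{T^{-7/8}/C}$ of $q$. For large $C$ they lie between
$T^{-1/4}/2$ and $1-T^{-1/4}/2$. In particular $D$ is a point with $\av(D)=d$,
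and
\[
  \KL(d,p)\le\frac{(d-p)^2}{p(1-p)}=\bigO{T^{-3/2}/C^2}.
\]
On the other hand, $t'$ beats the dummy. With $y=|I_2^+|-t'\le m\le t'$,
Eqs.~\ref{eq:kl} and~\ref{eq:score} give
\[
  \frac1{10}<h_{t'}(I_2^+)\le\frac{y(1+y/t')(p'-q')^2}{q'(1-q')}
  \le\frac{2m(p'-q')^2}{q'(1-q')}.
\]
Thus $p'-q'=\Omega(T^{-3/4})$. For large $C$ we obtain $p'-d=\Omega(T^{-3/4})$ and
$\KL(d,p')=\Omega(T^{-3/2})$, and hence $\KL(d,p')>\KL(d,p)$. This means that
$\ell(D;p')<\ell(D;p)$. By Eq.~\ref{eq:step} and the choice of $r$,
\[
  g_{t'}(I_2^+)\le g_{t'}(I_1^-)+\ell(D;p')<g_r(I_1^-)+\ell(D;p)\le g_r(I_2^+),
\]
which contradicts the choice of $t'$.\qed
\end{proof}

We can now charge long lists in short windows to the lists of much longer
windows. Let $N(w)$ be the sum of $|L(I)|$ over the mixed windows of length $w$.

\begin{proposition}\label{prop:sum}
$N(w)=\bigO{nw^{-15/16}}$.
\end{proposition}

\begin{proof}
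Only windows $(n_0,n_0+w]$ with $0<n_0<n$ contribute, and there are at most $n/w$
of them. In particular, $\nu=\max_wN(w)w^{15/16}/n$ is finite.

Let $\Lambda\ge1$ be a constant. In each list $L(I)$, set aside the two largest
levels and the levels with $T_i<\Lambda w^{16}$. These are at most
$2+\log_2(\Lambda w^{16})$ levels. For any remaining level $i$, let $j$ be the
next larger level in $L(I)$. Both are open in $I$. The window $J\supseteq I$ of
length $T_i$ is mixed, and $j\in L(J)$ by Proposition~\ref{prop:list}(a). We
charge $(I,i)$ to $(J,j)$. By Proposition~\ref{prop:open}, the pair $(J,j)$ is
charged $\bigO{|J|^{7/8}}$ times. Summing over powers of two
$T\ge\Lambda w^{16}$, the number of charges is at most a constant times
\[
  \sum_T T^{7/8}N(T)\le\nu n\sum_T T^{-1/16}=\bigO{\nu\Lambda^{-1/16}n/w}.
\]
Choose $\Lambda$ so that there are at most $\nu n/(2w)$ charges. Then for all $w$,
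\[
  N(w)w^{15/16}/n\le w^{-1/16}\bigl(2+\log_2(\Lambda w^{16})\bigr)+\nu/2.
\]
The first term on the right is bounded, so $\nu=\bigO{1}$.\qed
\end{proof}

Adding up the costs gives our main result.

\begin{theorem}\label{thm:exact}
Fix $\delta>0$. Two copies of \textsc{Track} solve \textsc{Change} exactly. For
every binary stream and every $n$, they process the first $n$ entries in
$\bigO{n}$ total time and $\bigO{n^{2/3+\delta}}$ space.
\end{theorem}

\begin{proof}
Correctness follows from Propositions~\ref{prop:floor} and~\ref{prop:correct}.
We have seen that the stack and the levels cost $\bigO{n}$. Returning an answer
takes constant time: we advance a pointer in the result of \textsc{Sweep} and
make one query. It remains to bound the cost of the lists and of \textsc{Sweep}.

We claim that the parent of every window $I$ chosen by \textsc{Track} is mixed.
Being the longest window with its starting time, $I$ is the second half of its
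parent. If $I$ is chosen because the symbol changed, then the parent contains
both symbols. Otherwise the previously chosen window $I'$ has just ended. As $I'$
is also a second half, $|I|\ge2|I'|$, and the parent of $I$ contains the parent
of $I'$. The claim follows by induction.

Thus we compute lists or run \textsc{Sweep} only for windows that start after
time $0$ and have a mixed parent $J$, and at most once for each. There are at
most $n/w$ such windows of length $w$. Each costs
$\bigO{(\lambda+w^{5/6})\log2w}$, where $\lambda$ is the total length of the 11
lists of $J$. By Proposition~\ref{prop:sum}, the sum over all powers of two $w$
is
\[
  \sum_w\bigO{(nw^{-15/16}+nw^{-1/6})\log2w}=\bigO{n}.
\]

The levels dominate the space. There are $\bigO{\log\log n}$ non-empty levels,
each with $k=\bigO{n^{2/3}}$ and $m\le2n^{5/4}$. Using
Proposition~\ref{prop:fixed} with $\delta/2$ in place of $\delta$ gives the
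stated bound.\qed
\end{proof}

\section{Reducing space}\label{sec:space}

We now allow a factor of $1-\epsilon$. The plan is to run \textsc{Track} only on
recent splits, to keep a small summary of the older splits, and to consult the
summary rarely.

Let $0<\eta\le1/4$. An interval of splits $[x,y]$ is \emph{short} at time $n$ if
$y-x\le\eta\min(x,n-y)$. A short interval stays short. We partition $[1,n]$ into
short intervals, called \emph{buckets}. For each bucket, the \emph{summary}
stores a split with the smallest $\av(P_t)$ and a split with the largest
$\av(P_t)$.

A new split gets its own bucket. Whenever the number of buckets has doubled, we
pass over them and merge neighbors while the union is short. This takes amortized
constant time. After a pass, the union $[x,y]$ of any two neighbors has
$y>(1+\eta)x$ or $n-x>(1+\eta)(n-y)$. Hence there are always
$\bigO{\eta^{-1}\log n}$ buckets.

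\begin{proposition}\label{prop:summary}
For every split $t<n$, one of the two splits $r$ stored for its bucket has
$h_r(P_n)\ge\bigl(1-4\eta(2+\log\frac1{2\eta})\bigr)h_t(P_n)$.
\end{proposition}

\begin{proof}
Use the notation of Eq.~\ref{eq:score} with $Q=P_n$. If $p_1=q$, then the score
of $t$ is zero. So by symmetry let $p_1<q$. Take the stored $r$ with the smallest
average, so that $\av(P_r)\le p_1$, and let $z=\min(r,t)$. The function
$H(P)=\ell(P)+\ell(Q-P)-\ell(Q)$ is convex and non-negative, and it vanishes on
the segment from $0$ to $Q$. The point $\frac zrP_r$ lies between $0$ and $P_r$,
and $\frac ztP_t$ lies between $\frac zrP_r$ and $\frac znQ$. Hence
\[
  H(P_r)\ge H(\tfrac zrP_r)\ge H(\tfrac ztP_t)
  =z\,\KL(p_1,q)+(n-z)\,F\Bigl(\frac{z(n-t)}{t(n-z)}\Bigr),
\]
where $F(\theta)=\KL(x_\theta,q)$ and $x_\theta=q+\theta(p_2-q)$. The bucket is
short and $F$ is increasing, so
$H(P_r)\ge(1-\eta)t\,\KL(p_1,q)+(n-t)F(1-2\eta)$.

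It remains to compare $F(1-2\eta)$ with $F(1)=\KL(p_2,q)$. We have $F(0)=F'(0)=0$
and $F''(\theta)=(p_2-q)^2/v(\theta)$, where $v(\theta)=x_\theta(1-x_\theta)$.
Let $V$ be the maximum of $v$ on $[0,1]$. Then $F(1)\ge(p_2-q)^2/(2V)$. For
$1/2\le\theta<1$, concavity gives $v(\theta)\ge(1-\theta)V$, so
$F''(\theta)\le2F(1)/(1-\theta)$. Convexity of $F$ gives $F'(1/2)\le2F(1)$. Thus
$F'(\theta)\le2F(1)(1+\log\frac1{1-\theta})$, and integration yields
$F(1)-F(1-2\eta)\le4\eta(2+\log\frac1{2\eta})F(1)$.\qed
\end{proof}

Choose $\eta=\Theta(\epsilon/\log(1/\epsilon))$ so that this factor is at least
$1-\epsilon/2$. Scanning the summary after every entry already gives the desired
guarantee in $\bigO{\epsilon^{-1}\log(1/\epsilon)\log n}$ time and space. We can
skip most of the scans, because the scores of old splits move slowly.

\begin{proposition}\label{prop:slow}
If the symbol $s_{n+1}$ occurs at least $c\ge1$ times among
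$s_{t+1},\ldots,s_n$, then $\log(1+h_t(P_{n+1}))$ and $\log(1+h_t(P_n))$ differ by
at most $3/\sqrt c$.
\end{proposition}

\begin{proof}
By symmetry let $s_{n+1}=1$. As $Q$ moves from $P_n$ to $P_{n+1}$, the derivative
of $h=h_t(Q)$ is $z=\log(p_2/q)$, in the notation of Eq.~\ref{eq:score}. By
Eq.~\ref{eq:kl},
\[
  h\ge y\,\KL(p_2,q)\ge yp_2(z-1+e^{-z})\ge c\min(z^2,|z|)/3.
\]
Hence $|z|\le\max(\sqrt{3h/c},3h/c)\le3(1+h)/\sqrt c$.\qed
\end{proof}

\begin{theorem}\label{thm:space}
Let $0<\epsilon\le1/2$. There is a deterministic algorithm that reports after
each entry a split with score at least $(1-\epsilon)\OPT$. It processes the first
$n$ entries in $\bigO{n}$ total time and $\bigO{\epsilon^{-3}\log^{3/2}n}$ space,
where the constants do not depend on $\epsilon$.
\end{theorem}

\begin{proof}
We divide time into epochs. The epoch starting at time $n_0$ has length
$W=\lceil K/\epsilon\rceil^2$, where $K=\eta^{-1}\log(n_0+1/\epsilon)$. In each
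epoch we run two procedures and report the better of their splits. We may assume
that both symbols have occurred, so that $\OPT\ge1/8$.

\emph{Splits after $n_0$.} We start both copies of \textsc{Track} afresh. Windows
are aligned at $n_0$, borders come from the hull of the indices $t\ge n_0$, and
only the splits $t>n_0$ and the dummy are used. Scores are still computed from
the true counts $P_t$. The analysis is unchanged, because
Proposition~\ref{prop:open} uses only the ages $|Q|-t$ and lower bounds on $|Q|$
and $t$. By the Appendix, the maximum of $g_t(P_n)$ over $n_0\le t\le n$ is
attained at a vertex of this hull. So we find an optimal split whenever all
optimal splits exceed $n_0$. The time is amortized constant. With $\delta=1/30$
the space is $\bigO{W^{0.7}}$, which is $\bigO{\epsilon^{-3}\log^{3/2}n}$.

\emph{Splits up to $n_0$.} At time $n_0$ we copy the $\bigO{K}$ splits of the
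summary. We give each new entry the weight $3/\sqrt c$, where $c$ is the number
of earlier entries of the epoch with the same symbol; the weight is infinite if
$c=0$. When the weight gathered since the previous scan exceeds
$\gamma=\epsilon/36$, we scan the copy and remember its best split $r$. By
Proposition~\ref{prop:slow}, at every time and for every $t$ in the copy,
$1+h_r\ge e^{-2\gamma}(1+h_t)$. Hence
\[
  h_r\ge h_t-2\gamma(1+\OPT)\ge h_t-18\gamma\,\OPT=h_t-\tfrac\epsilon2\OPT.
\]
If some optimal split is at most $n_0$, then Proposition~\ref{prop:summary} now
gives $h_r\ge(1-\epsilon)\OPT$.

The finite weights of an epoch sum to $\bigO{\sqrt W}$, so its scans cost
$\bigO{K\sqrt W/\epsilon}=\bigO{W}$. This is linear in the length of a completed
epoch. The first epoch needs no scans. A later epoch has $n_0\ge W_0$, where $W_0$
is the length of the first epoch, and $\log W_0=\bigO{\log(1/\epsilon)}$ then
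implies $W=\bigO{n_0}$. So the unfinished epoch also costs $\bigO{n}$.\qed
\end{proof}

\section{Related work}\label{sec:related}

The closest work is that of Tatti~\cite{tatti19}, from which we take the problem,
the reduction to increases, and the use of borders. Borders were used earlier for
segmentation~\cite{tatti13}, and Calders et al.~\cite{calders08} showed how to
maintain and count them. The approximation in~\cite{tatti19} searches a grid of
model parameters from scratch after each entry, whereas we share work between
entries. The same statistic is used by Besson et al.~\cite{besson22} for
non-stationary bandits. For general background, see Basseville and
Nikiforov~\cite{basseville93}.

Exact computation has been studied under the name FOCuS. Romano et
al.~\cite{romano23} treated Gaussian data, Ward et al.~\cite{ward24}
one-parameter exponential families, and Pishchagina et al.~\cite{pishchagina23}
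multivariate data; a recent overview is~\cite{romano26}. These methods cover more
models than ours. They compute the statistic by evaluating the hull vertices, of
which there are $\bigO{\log n}$ in expectation for univariate data without a
change. Ward et al.\ add an upper bound that often ends the threshold test early.
Their constant cost is an empirical finding about that test, while
Theorem~\ref{thm:exact} returns the maximizer and holds for every input. We are
not aware of an earlier exact algorithm with even polylogarithmic amortized time
on all binary streams.

Moen~\cite{moen25} obtains logarithmic time and space by testing a geometric grid
of splits. The guarantees there concern false alarms and detection delay, rather
than the value of the statistic. Our buckets are close in spirit to this grid and
to the exponential histograms of Datar et al.~\cite{datar02}. The multiplicative
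guarantee comes from letting the data choose the splits kept in each bucket.

Several of our tools are borrowed. Rebuilding static structures of growing sizes
goes back to Bentley and Saxe~\cite{bentley80}. Proposition~\ref{prop:ray} is the
analogue of a classical property of farthest-point Voronoi
regions~\cite{aurenhammer91}. The stack algorithm~\cite{galil89}, the search among
fractions~\cite{kwek03}, and the use of bounded precision to search among
lines~\cite{chan09} are also known techniques.

\section{Conclusions}\label{sec:conclusions}

We showed that the likelihood ratio statistic of a binary stream can be
maintained exactly in amortized constant time, and approximately in amortized
constant time and polylogarithmic space.

Our time bounds are amortized: an entry that triggers a large rebuild is slow,
whereas the search in~\cite{tatti19} is fast for every entry once the borders are
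updated. The exact algorithm also needs a factor of $n^\delta$ more space than
the borders alone. We do not know whether constant worst-case time, or
$\bigO{n^{2/3}}$ space at constant amortized time, is possible. The results are
theoretical, and we have not implemented the algorithms. The constants are large,
so a plain scan is likely to be faster when there are few borders.

The proofs of Propositions~\ref{prop:ray} and~\ref{prop:mono} use little about
the Bernoulli model, which suggests looking at other exponential families. The
running time, however, depends on the counts being integers, both for the number
of borders and for the search among rays.

\appendix
\section{Proof of Proposition~\ref{prop:border}}

We prove (a) for the hull of any range $n_0\le t\le n$, as needed in
Section~\ref{sec:space}.

\begin{proof}
(a) For points $P$ with $P_n-P$ non-negative, let
\[
  G(P)=\sup_{0<p_1\le p_2<1}\ \ell(P;p_1)+\ell(P_n-P;p_2).
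\]
Then $G(P_t)=g_t(P_n)$ for $0<t<n$. At the endpoints $t=0$ and $t=n$ we use the
value $G(P_t)=\ell(P_n)$. Each function under the supremum is affine in $P$ and
does not decrease when 1s of $P$ are turned into 0s. So $G$ is convex and has the
same monotonicity. Turning 1s into 0s moves $(t,a_t)$ down to the lower hull,
where it is a convex combination of two vertices. Hence $G(P_t)$ is at most the
value at some vertex. If the maximum exceeds $\ell(P_n)$, then a vertex attaining
it is neither $0$ nor $n$.

(b) A vertex stays a vertex when other points are removed.

(c) The hull edges are integer vectors with distinct slopes in $[0,1]$, so at
most $x+1$ of them have width $x$. Thus $\bigO{m^{2/3}}$ edges have width at most
$m^{1/3}$, and at most $m^{2/3}$ wider edges fit in a range of $m$ indices.

(d) Before pushing $n$, pop the top index for as long as it is not strictly below
the segment from its predecessor to $(n,a_n)$. Each index is popped at most
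once.\qed
\end{proof}

\end{document}
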